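# Sensitivity analysis at chattering solutions of relaxed optimal control problems with final-state constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value function $V(\theta)$ of a smooth relaxed optimal control problem with final-state constraints, near a solution that may be a genuine Young measure. This solution is assumed to be unique, to have finitely many atoms, and to consist of finitely many smooth arcs. The arcs are separated by simple switches, or by junctions at which atoms only appear or only disappear. Under a qualification condition and a second-order condition, we expand $V$ to second order. Multipliers need not be unique; when they are, the second-order condition is equivalent to quadratic growth.

The first derivative is a maximum over those Pontryagin multipliers that satisfy Goh's condition. The second coefficient is the value of a homogenized problem, whose unknowns are closed measures describing loops of size $\theta$ run at finite speed. A polynomial example shows that both features are needed.

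## 1 Formulation of the problem

### 1.1 Setting

Let $U\subset\mathbb R^m$ be compact. A control $\mu$ is a **Young measure**, that is, a measurable map from $[0,T]$ to the probabilities on $U$. Controls form a weakly-$*$ compact set. The state $y[\mu,\theta]$ solves
$$\dot y_t=\int_U f(u,y_t,\theta)\,d\mu_t(u),\qquad y_0=y^0(\theta).$$
All data are $C^\infty$, and trajectories issued from bounded sets stay bounded in both directions of time. Let $K=\{0\}^{n_E}\times\mathbb R_-^{n_I}$, with polar cone $K^\circ$. Fix a control $\bar\mu$, its trajectory $\bar y=y[\bar\mu,0]$, and $\eta\in(0,\infty]$. For $\theta\ge0$, set
$$V(\theta)=\min_\mu\ \phi(y_T[\mu,\theta],\theta)\quad\text{s.t.}\quad \Phi(y_T[\mu,\theta],\theta)\in K,\quad \|y[\mu,\theta]-\bar y\|_\infty\le\eta.\tag{$\mathcal P_\theta$}$$
We assume that $\bar\mu$ solves $(\mathcal P_0)$ and normalize $V(0)=0$. Inequalities that are strict at $\bar\mu$ play no role locally. We omit them, so that $\Phi(\bar y_T,0)=0$.

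### 1.2 Motivations and earlier work

Bonnans, Pfeiffer and Serea [5] expand $V$ to second order when $\bar\mu$ is an ordinary control around which the Hamiltonian grows quadratically. But solutions of nonconvex problems often **chatter**: $\bar\mu_t$ has several atoms on whole intervals. The weights of the atoms are then singular controls, and the assumptions of [5] fail.

For singular controls, second-order optimality conditions go back to Goh [10]. Dmitruk [7] found that, with several bounded inputs, they involve a cubic form evaluated on cycles. Bang-singular extremals are treated in [3], and concatenations of regular arcs in [1]. Felgenhauer [8] and Poggiolini and Stefani [13] prove structural stability of bang-singular-bang extremals with one input. We know of no second-order expansion of $V$ that covers chattering arcs with any number of atoms, their junctions, and nonunique multipliers. Theorem 2 provides one, under the assumptions of Sections 1.3, 1.5 and 2.3.

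Two new scales appear.

- ▷ Loops of size $\theta$, repeated at finite speed, move the state by $O(\theta)$ along Lie brackets. They affect both coefficients of the expansion, and optimal controls need not converge in $L^1$.
- ▷ A single loop of size $\theta^{2/3}$ across a junction contributes at order $\theta^2$.

We follow the scheme of upper and lower estimates of [6, 5], with the decomposition of controls of [4]. The generation of brackets by fast oscillations is classical [11]. Closed measures and their duality theory come from [12, 14, 9].

### 1.3 Structure of the reference solution

Let $0=\tau_0<\dots<\tau_J=T$. The intervals $\mathcal A_j=[\tau_{j-1},\tau_j]$ are the **arcs**. *Piecewise smooth* means continuous in time and $C^\infty$ on each closed arc.

**Assumption (A).**

- ▷ There are finitely many piecewise smooth **wells** $u_i:[0,T]\to U$, $i\in I$, distinct at each time. In a ball of fixed radius around $u_i(t)$, the set $U$ coincides with $u_i(t)+N_i$, where $N_i$ is a linear subspace.
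- ▷ On $\mathcal A_j$, $\bar\mu_t=\sum_{i\in I_j}\bar\alpha_i(t)\delta_{u_i(t)}$, with weights smooth and positive on the closed arc. The wells of $I_j$ are called **active** on $\mathcal A_j$.
- ▷ Each $\tau_j$, $0<j<J$, is a **junction**, meaning that one of $I_j,I_{j+1}$ contains the other, or a **switch**, meaning that they are distinct singletons.

A junction has a *large side* and a *small side*, according to the inclusion.

Fix distinct vectors $e_i$ of a Euclidean space such that $f(u_i(t),y,\theta)=F_0(t,y,\theta)+F(t,y,\theta)e_i$, with $F_0,F$ piecewise smooth. The canonical basis of $\mathbb R^I$ always works. For a control-affine system on a polytope, one can take for $U$, and for the $e_i$, the vertices. Set
$$\bar e_t=\sum_i\bar\alpha_i(t)e_i,\qquad v_i(t)=e_i-\bar e_t,\qquad E_j=\operatorname{span}\{e_i-e_l:\ i,l\in I_j\}.$$
Let $B_j=E_j\cap E_{j+1}^\perp$ at a junction, $B_j=\mathbb R(e^--e^+)$ at a switch from $e^-$ to $e^+$, and $B_J=E_J$. Put $\hat E_j=B_j\oplus E_{j+1}$, with $E_{J+1}=0$. At a junction, $\hat E_j$ is the space of the large side.

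Let $d_i(t)=0$ if $i$ is active at $t$. Otherwise, let $d_i(t)$ be the minimum of $1$, of $(t-\tau)^2$ over the junctions $\tau$, and of $|t-\tau|$ over the switches $\tau$, counting only those $\tau$ where $i$ is active on one side. Let $\iota(t,u)$ be the index of a nearest well, and $\omega=u-u_\iota(t)$. Define
$$d(t,u)=\min_i\big(|u-u_i(t)|^2+d_i(t)\big),\qquad w_t=\int_0^t\!\!\int v_\iota(s)\,d\mu_s\,ds,$$
$$\gamma(\mu)=\int_0^T|w_t|^2dt+|w_T|^2+\int_0^T\!\!\int d(t,u)\,d\mu_t\,dt .$$
The function $d$ is continuous, and $\iota$ is locally constant near $\{d=0\}$. Hence $\gamma(\mu_k)\to0$ if and only if $\gamma$ vanishes at all weak-$*$ limit points of $(\mu_k)$. A control with $\gamma=0$ generates the same vector field as $\bar\mu$.

**Assumption (U).** Every solution $\mu$ of $(\mathcal P_0)$ satisfies $\gamma(\mu)=0$.

For affinely independent $e_i$, this says that $\bar\mu$ is the only solution.

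### 1.4 Normal form

Append $\theta$ and $(\phi,\Phi)(y_t,\theta)$ to the state. As in [2], transport this state to time $T$ by the flow of $\bar\mu$, and subtract the reference final state. The new state $x$ satisfies
$$\dot x_t=\int g(t,u,x_t)\,d\mu_t,\qquad x_0=\theta x'+\theta^2x''+O(\theta^3),\qquad(\phi,\Phi)(y_T,\theta)=Px_T,$$
with $P$ linear. Here $g(t,u,\cdot)$ is the transport of $f(u,\cdot)-\int f\,d\bar\mu_t$. Thus
$$\int g(t,u,x)\,d\bar\mu_t=0,\qquad g(t,u_i(t),x)=G(t,x)v_i(t),$$
where $G$, the transport of $F$, is piecewise smooth. We write
$$G_t=G(t,0),\qquad D_t(W)=\partial_x\big(G(t,x)W\big)\big|_{x=0},\qquad g_i'(t)(\omega,X)=g_u(t,u_i(t),0)\omega+D_t(v_i(t))X.$$

### 1.5 Multipliers and qualification

For a covector $p$, the **Hamiltonian** is $H[p]=p\,g$, and the **Goh form** is
$$\sigma_t(W,W')=\tfrac12\,p\big(D_t(W')G_tW-D_t(W)G_tW'\big)=\tfrac12\,p\,[GW,GW'](t,0).$$
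We call $p$ **stationary** if, for all $j$, $t\in\mathcal A_j$ and $i\in I_j$,
$$pG_t|_{E_j}=0,\qquad pG_{\tau_j}|_{B_j}=0,\qquad p\,g_u(t,u_i(t),0)|_{N_i}=0,\qquad \sigma_t|_{E_j\times E_j}=0 .$$
Then $\sigma_{\tau_j}$ vanishes on $\hat E_j\times\hat E_j$. Inequalities involving $H[p]$ are understood at $x=0$, for all $(t,u)$.

For $\lambda\in K^\circ$, put $p^\lambda=(1,\lambda)P$ and write $H[\lambda]=H[p^\lambda]$. The derivative of the Lagrangian with respect to $\theta$ is $\ell(\lambda)=p^\lambda x'$. Define
$$\Lambda=\{\lambda\in K^\circ:\ p^\lambda\text{ is stationary},\ H[\lambda]\ge0\},\qquad V_1=\max_\Lambda\ell,\qquad S=\operatorname*{argmax}_\Lambda\ell .$$
The condition $H\ge0$ implies the first three stationarity relations. So $\Lambda$ is the set of Pontryagin multipliers that satisfy Goh's condition.

**Assumption (Q).** There is no $\lambda\in K^\circ\setminus\{0\}$ for which $p=(0,\lambda)P$ is stationary and $H[p]\ge0$.

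This makes $\Lambda$ compact. It is implied by the qualification condition of [5], which excludes all abnormal Pontryagin multipliers.

**Lemma 1.** *Let $p$ be stationary and $h_i(t,\omega)=H[p](t,u_i(t)+\omega,0)$ for $\omega\in N_i$. Let $\delta$ be small. On $\{d\le\delta^2\}$, with $i=\iota$ and up to $O(\delta|p|d)$, the difference $h_i(t,\omega)-\frac12\partial_\omega^2h_i(t,0)\omega^2$ equals*

- ▷ *$0$, if $i$ is active;*
- ▷ *$\frac12s^2\partial_t^2h_i(\tau_j\pm,0)+s\,\partial_t\partial_\omega h_i(\tau_j\pm,0)\omega$, if $i$ is inactive and $t=\tau_j+s$ is near a junction, with $\pm s>0$;*
- ▷ *$\kappa_j|s|$, where $\kappa_j=p\dot G_{\tau_j}(e^--e^+)$, if $i$ is inactive and $t=\tau_j+s$ is near a switch.*

*In particular, $|H[p]|\le C|p|\,d$ everywhere.*

*Proof.* For active $i$, both $h_i(t,0)$ and $\partial_\omega h_i(t,0)$ vanish.

Otherwise $i$ is active on the other side of $\tau_j$, so $\partial_\omega h_i(\tau_j,0)=0$ by continuity. For $l$ active at $t$, we have $h_i(t,0)=pG_t(e_i-e_l)$, which vanishes at $\tau_j$. The time derivative of $G(e_i-e_l)$ is its Lie bracket with the transported reference field, plus $g_u\dot u_i-g_u\dot u_l$. Its jump at $\tau_j$ is therefore $\pm[G(\bar e_{\tau_j+}-\bar e_{\tau_j-}),G(e_i-e_l)]$, plus vectors of $g_uN_i$ and $g_uN_l$. At $x=0$, all of these are annihilated by $p$.

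So $pG_t(e_i-e_l)$ is $C^1$ across $\tau_j$. At a switch, this shows that $\kappa_j$ is well defined. At a junction the derivative is zero, because the function vanishes on the large side. Taylor's formula concludes. ∎

## 2 Methodology: the homogenized problem

### 2.1 Variations

Let $t\in\mathcal A_j$. Consider a probability $\nu$, with finite second moments, on the triples $(i,\omega,W)$ with $i\in I_j$, $\omega\in N_i$, $W\in E_j$. It is **closed at $t$** if
$$\int\nabla\psi(W)\cdot v_i(t)\,d\nu=0\qquad\text{for all }\psi\in C_c^\infty(E_j).\tag{1}$$
By cutoff and dominated convergence, (1) extends to smooth $\psi$ with $|\nabla\psi|\le C(1+|W|^2)$.

A **path** at time $t$ is a measurable family $\varpi_s$ of probabilities on the pairs $(i,\omega)$, with $\omega$ bounded, together with a solution in $E_j$ of $dW/ds=\int v_i(t)\,d\varpi_s$. A **loop** is a path of positive duration from $0$ to $0$. Its normalized occupation measure is closed.

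A **junction loop** at $\tau_j$ is defined likewise for $s\in\mathbb R$, with $i\in I_j\cup I_{j+1}$, $W\in\hat E_j$, and velocities $v_i(\tau_j\pm)$ for $\pm s>0$. For large $|s|$, we require that $\omega=0$, $W=0$, and that $i$ be active on the corresponding side. Its norm is given by
$$\|\varpi\|^2=\iint\big(|\omega|^2+|W_s|^2+s^2\mathbf 1_{i\text{ inactive}}\big)\,d\varpi_s\,ds.$$
To **dilate** a path or a junction loop is to multiply $(s,\omega,W)$ by a positive factor.

A **variation** $\nu$ consists of a measurable family $\nu_t$, closed at $t$ for almost all $t$, of vectors $b_j\in B_j$, and of a junction loop $\varpi^j$ at each junction, such that
$$\|\nu\|^2=\int_0^T\!\!\int(|\omega|^2+|W|^2)\,d\nu_t\,dt+\sum_j|b_j|^2+\sum_j\|\varpi^j\|^2<\infty .$$
At a switch we write $b_j=\beta_j(e^--e^+)$. A measure or junction loop is *trivial* if $i$ has law $\bar\alpha$, $\omega=0$ and $W=0$. Convex combinations of variations with the same junction loops are formed by combining the $\nu_t$ and the $b_j$.

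### 2.2 Linearization and second-order form

For $\vartheta\ge0$, the **homogenized linearization** $\zeta$ solves
$$\zeta_0=\vartheta x',\qquad\dot\zeta_t=\int\big(g_i'(t)(\omega,G_tW)-\dot G_tW\big)\,d\nu_t,\qquad\zeta_{\tau_j+}=\zeta_{\tau_j-}+G_{\tau_j}b_j .\tag{2}$$
Set $z[\nu,\vartheta]=P\zeta_{T+}$. With $\mathcal K=\mathbb R_-\times K$ and $\mathbf e=(1,0,\dots,0)$, let
$$\mathcal C(\vartheta)=\{\nu:\ z[\nu,\vartheta]-\vartheta V_1\mathbf e\in\mathcal K\}.$$
Thus $\mathcal C(0)$ is the **critical cone**, and $\mathcal C(1)$ will be the solution set of the linearized problem.

For stationary $p$, define
$$\begin{aligned}q(t,i,\omega,W,X)={}&\tfrac12H_{(u,x)^2}[p](t,u_i(t),0)(\omega,X)^2\\&-pD_t(W)\big(g_i'(t)(\omega,X)-\tfrac12\dot G_tW\big)-p\dot D_t(W)\big(X-\tfrac12G_tW\big).\end{aligned}$$
At a junction, for $\pm s>0$, define
$$\begin{aligned}q_j(s,i,\omega,W)={}&q(\tau_j\pm,i,\omega,W,G_{\tau_j}W)+s\,\dot\sigma_{\tau_j\pm}(W,v_i(\tau_j\pm))\\&+\tfrac12s^2\partial_t^2h_i(\tau_j\pm,0)+s\,\partial_t\partial_\omega h_i(\tau_j\pm,0)\omega .\end{aligned}$$
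On the large side, only the first term is nonzero. The **second-order form** is
$$\begin{aligned}\Omega[p](\nu,\vartheta)={}&\vartheta^2px''+\int_0^T\!\!\int q(t,i,\omega,W,\zeta_t+G_tW)\,d\nu_t\,dt+\sum_{j=1}^JpD_{\tau_j}(b_j)\big(\zeta_{\tau_j-}+\tfrac12G_{\tau_j}b_j\big)\\&+\sum_{\text{switches}}\tfrac12\kappa_j\beta_j^2+\sum_{\text{junctions}}\iint q_j(s,i,\omega,W_s)\,d\varpi^j_s\,ds .\end{aligned}$$
It is linear in $p$, and we write $\Omega[\lambda]=\Omega[p^\lambda]$. Dilating a junction loop by $c$ multiplies its contribution and its squared norm by $c^3$.

We record an estimate on the small side of a junction, whose space we call $E$. Let $n_s$ be the mass of the inactive wells, and suppose that $W\in E$ at the far end. Then $\operatorname{dist}(\dot W_s,E)\le Cn_s$ and $\operatorname{dist}(W_s,E)\le C\int_{|s'|>|s|}n_{s'}\,ds'$. By Fubini's theorem, every bilinear form $\mathfrak b$ vanishing on $E\times E$ satisfies
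$$\int|s|\,|\mathfrak b(W_s,\dot W_s)|\,ds\le C|\mathfrak b|\int(|W_s|^2+s^2n_s)\,ds.\tag{3}$$
Taking $\mathfrak b=\dot\sigma$, we get $|\Omega[p](\nu,0)|\le C|p|\,\|\nu\|^2$.

### 2.3 Main result

The **second-order condition (SC)** requires that, for some $\alpha\in(0,1]$:

1. there is $\bar\lambda\in S$ with $H[\bar\lambda]\ge\alpha d$;
2. $\max_{\lambda\in S}\Omega[\lambda](\nu,0)\ge\alpha\|\nu\|^2$ for all $\nu\in\mathcal C(0)$.

**Theorem 2.** *Assume (A), (U) and (Q).*

*(a) If (SC) holds, then*
$$V(\theta)=V(0)+\theta\max_{\lambda\in\Lambda}\ell(\lambda)+\theta^2\inf_{\nu\in\mathcal C(1)}\ \max_{\lambda\in S}\ \Omega[\lambda](\nu,1)+o(\theta^2).$$
*The infimum is finite, and the solutions $\mu^\theta$ of $(\mathcal P_\theta)$ satisfy $\gamma(\mu^\theta)=O(\theta^2)$.*

*(b) If $\Lambda$ is a singleton, then (SC) is equivalent to quadratic growth: for some $c>0$, every control feasible for $(\mathcal P_0)$ with $\gamma(\mu)$ small has cost at least $V(0)+c\gamma(\mu)$.*

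With one arc and one interior well, $W=0$ and (1) is void. We then recover the expansion of [5] for smooth data. On an arc with two atoms, (1) says that $i$ has law $\bar\alpha$ and is independent of $W$, as for Goh's classical directions. With three affinely independent $e_i$, closed measures can circulate; Section 6 shows the effect.

### 2.4 Properties of variations

On each arc, fix a linear map $L$ from $E_j$ to the zero-sum vectors of $\mathbb R^{I_j}$ with $\sum_i(Lv)_ie_i=v$. For small $v$, the weights $\bar\alpha(t)+Lv$ are positive and produce the velocity $v$. This gives two operations.

- ▷ **Segments.** Any $W,W'\in E_j$ are joined by a straight path of duration $O(|W-W'|)$, with $\omega=0$.
- ▷ **Transfer from $t$ to $t'$.** Let $t,t'$ lie in one arc with $|t-t'|\le5\delta$, and let $\varepsilon_\delta=C_0\delta$ with $C_0$ large and fixed. With probability $\varepsilon_\delta$, replace $(i,\omega)$ by $(l,0)$, where $l$ has law $\bar\alpha(t')+\frac{1-\varepsilon_\delta}{\varepsilon_\delta}L(\bar e_{t'}-\bar e_t)$.

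After a transfer, the mean velocity at $t'$ is
$$(1-\varepsilon_\delta)\big(v_i(t')+\bar e_{t'}-\bar e_t\big)=(1-\varepsilon_\delta)v_i(t).\tag{4}$$
So a measure closed at $t$ becomes closed at $t'$. A path remains a path once $W$ is multiplied by $1-\varepsilon_\delta$.

Let $m(\nu_t)$ be the vector of integrals of $\mathbf 1_{i=l}$ times the monomials of degree at most $2$ in $(\omega,W)$. A transfer changes it by $O(\delta)|m(\nu_t)|$. The definitions of $\zeta$, $\Omega$ and the norm also make sense when the $\nu_t$ are not closed.

**Lemma 3.** *Let $\nu,\nu'$, not necessarily closed, have bounded norms and the same junction loops, and let $\vartheta$ be bounded. Divide the arcs into cells $\Gamma$ of length $O(\delta)$. If*
$$\sum_j|b_j-b_j'|+\sum_\Gamma\Big|\int_\Gamma\big(m(\nu_t)-m(\nu_t')\big)dt\Big|\le\varepsilon,$$
*then their linearizations, second-order forms and squared norms differ by $O(\varepsilon+\sqrt\delta)$.*

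*Proof.* By Cauchy–Schwarz, $\zeta$ oscillates by $O(\sqrt\delta)$ on a cell. Freezing $\zeta$ and the coefficients on every cell therefore costs $O(\sqrt\delta)$ in total. The frozen integrals are linear in $\int_\Gamma m\,dt$. Apply this first to (2), then to $\Omega$. ∎

The next lemma is a version of the duality argument of [12, 14].

**Lemma 4.** *If $\nu$ is closed at $t$, then $m(\nu)$ is a limit of moment vectors of normalized occupation measures of loops.*

*Proof.* Loops can be concatenated, so the closure of the set of positive multiples of their moment vectors is a convex cone. Total mass is a linear function of $m$. By separation, it thus suffices to prove the following. If $Q(i,\omega,W)$ has degree at most $2$ in $(\omega,W)$ and has a nonnegative integral along every loop, then $\int Q\,d\nu\ge0$.

Let $\psi(W)$ be the infimum of the integral of $Q$ over the paths from $0$ to $W$. Appending segments shows that $\psi$ is finite and locally Lipschitz, with $|\nabla\psi|\le C(1+|W|^2)$. Appending a constant pair $(i,\omega)$ gives $\nabla\psi\cdot v_i\le Q$ wherever $\psi$ is differentiable. Mollifying with an even kernel of width $\varepsilon$ gives $\nabla\psi_\varepsilon\cdot v_i\le Q+C\varepsilon^2$ everywhere. Integrate against $\nu$, use (1), and let $\varepsilon\to0$. ∎

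**Lemma 5.** *(a) The set $Z$ of all $z[\nu,0]$ is a linear subspace. Moreover, $\pi\in Z^\perp$ if and only if $\pi P$ is stationary.*

*(b) Let $\nu$ be bounded and $\Delta\in Z$, with $|\Delta|\le\varepsilon\le1$. There is a bounded $\nu''$, with the junction loops of $\nu$, such that replacing $\nu$ by $(1-\varepsilon)\nu+\varepsilon\nu''$ adds $\Delta$ to $z$. This changes $\Omega$ and $\|\nu\|^2$ by $O(\varepsilon)$.*

*(c) Under (SC1), $\mathcal C(1)\ne\emptyset$.*

*Proof.* (a) Junction loops do not affect $z$. Closedness is preserved by convex combinations and by multiplication of $(\omega,W)$ by any real number. So $Z$ is a subspace.

Let $\pi\in Z^\perp$ and $p=\pi P$. A measure closed at $t$ can be transferred to a short interval near $t$. Hence $p$ annihilates the integral in (2) for every measure closed at $t$. Taking $W=0$ gives $pg_u|_{N_i}=0$. Taking $W$ deterministic and $\omega=0$ gives $p\dot G_t|_{E_j}=0$. Polygonal loops then give $\oint pD_t(dW)G_tW=0$, that is, $\sigma_t=0$ on $E_j$. The jumps give $pG_{\tau_j}|_{B_j}=0$. Since $E_j\subset B_j\oplus E_{j+1}$, backward induction yields $pG_t|_{E_j}=0$.

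Conversely, let $p$ be stationary. Then $p$ annihilates the jumps. Applied to the integrand of (2), it gives the derivative of $\frac12pD_t(W)G_tW$ along $v_i$, whose integral vanishes by (1).

(b) Choose $z[\nu'',0]=z[\nu,0]+\Delta/\varepsilon$. Since $Z$ is finite-dimensional, $\nu''$ can be taken bounded.

(c) Consider the linear program of minimizing $z_0$ over $z\in(Px'+Z)\cap(\mathbb R\times K)$. By (a), its dual maximizes $\ell(\lambda)$ over the $\lambda\in K^\circ$ with $p^\lambda$ stationary. For such $\lambda$, Lemma 1 and (SC1) give $\bar\lambda+\varepsilon(\lambda-\bar\lambda)\in\Lambda$ for small $\varepsilon>0$. So $\ell(\lambda)\le V_1$, and $\bar\lambda$ solves the dual. The primal therefore has a solution, with value $V_1$. ∎

## 3 Expansion of the final state

**Lemma 6 (Decomposition).** *Let $\theta_k\to0$ and $\gamma(\mu_k)\to0$. Suppose that the total variation $\varepsilon_k$ of $\mu_k'-\mu_k$ on $[0,T]\times U$ tends to $0$. Then*
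$$x_T[\mu_k',\theta_k]-x_T[\mu_k,\theta_k]=\iint g(t,u,0)\,d(\mu'_{k,t}-\mu_{k,t})\,dt+o(\varepsilon_k).$$

*Proof.* Both trajectories tend uniformly to $0$. By Gronwall's lemma, their difference $\Delta$ has variation $O(\varepsilon_k)$. Up to a term of $L^1$ norm $o(\varepsilon_k)$,
$$\dot\Delta=\int g(t,u,0)\,d(\mu'_{k,t}-\mu_{k,t})+M_k\Delta,\qquad M_k=\int g_x(t,u,0)\,d\mu_{k,t}.$$
The primitive of $M_k$ tends uniformly to $0$, since every limit point of $(\mu_k)$ generates the zero field in the variable $x$. Integration by parts gives $\int M_k\Delta=o(\varepsilon_k)$. ∎

From now on, $\rho\to0$ is a scale, $\vartheta=\theta/\rho$, and $\delta$ is a small auxiliary parameter. We write
$$a\approx a'\quad\text{if}\quad\lim_{\delta\to0}\ \limsup_{\rho\to0}|a-a'|=0.$$
Constants are independent of $\delta$, except in $O_\delta$.

A control is **clean** if it is carried by $\{d\le\delta^2\}$. It then uses inactive wells only within $\delta$ of a junction or a switch. For $0<j<J$, choose an interval $O_j$, called a **window**, that contains $[\tau_j-\delta,\tau_j+\delta]$ and lies in $[\tau_j-2\delta,\tau_j+2\delta]$.

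For a clean control, $\dot w\in E_j$ on $\mathcal A_j$ outside the windows, and $\dot w\in\hat E_j$ on $O_j$. Hence there are unique $b_j\in B_j$ such that
$$W_t:=w_t/\rho-\sum_{l<j}b_l\qquad(t\in\mathcal A_j)$$
belongs to $E_j$ outside the windows, and $W_T=b_J$. On $O_j$, $W_t\in\hat E_j$. Projecting on $B_j$ in the middle of $\mathcal A_{j+1}$ shows, by induction, that
$$\sum_j|b_j|^2+\int_0^T|W_t|^2dt\le C\gamma(\mu)/\rho^2.\tag{5}$$
The **empirical variation** $\nu^\mu$ has these $b_j$ and trivial junction loops. Outside the windows, $\nu_t^\mu$ is the law of $(\iota,\omega/\rho,W_t)$ under $\mu_t$; inside, it is trivial. It need not be closed.

**Lemma 7.** *For clean controls with $\gamma(\mu)+\theta^2=O(\rho^2)$, we have $Px_T/\rho\approx z[\nu^\mu,\vartheta]$. Uniformly for bounded stationary $p$,*
$$\frac{p(x_T-\theta x')}{\rho^2}\approx\Omega[p](\nu^\mu,\vartheta)+\sum_{\text{junctions}}\frac1{\rho^2}\int_{O_j}\!\int q_j(t-\tau_j,\iota,\omega,\rho W_t)\,d\mu_t\,dt+\sum_{\text{switches}}R_j[p],$$
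*where, $n_t$ being the mass of the inactive wells,*
$$R_j[p]=\kappa_j\Big(\frac1{\rho^2}\int_{O_j}|t-\tau_j|\,n_t\,dt-\frac{\beta_j^2}2\Big)+\frac1{2\rho^2}\int_{O_j}\!\int\partial_\omega^2h_\iota(\tau_j,0)\,\omega^2\,d\mu_t\,dt.$$

*Proof. First order.* Put $\tilde w=\rho W$ and $\xi=x-G_t\tilde w$. The function $w$ is Lipschitz, with $w_0=0$ and $\|w\|_2=O(\rho)$. Hence $w$ and $\tilde w$ are uniformly $O(\rho^{2/3})$. By Taylor's formula,
$$\dot x-G_t\dot w=\int g_\iota'(t)(\omega,x)\,d\mu_t+O\Big(|x|^2+\int|\omega|^2d\mu_t\Big).\tag{6}$$
The function $\xi$ jumps by $\rho G_{\tau_j}b_j$ at $\tau_j$, with $\xi_{T+}=x_T$. By Gronwall's lemma, its supremum and its variation are $O(\rho)$. So $\|x\|_2=O(\rho)$ and $\|x\|_\infty=O(\rho^{2/3})$.

Substitute $x=\xi+G_t\tilde w$ in (6). The term $D_t(\dot w)\xi$ has a primitive of size $O(\rho^{5/3})$, by integration by parts. The other linear terms of $\dot\xi$ are those of (2), and the windows contribute $O(\sqrt\delta\rho)$. Thus $\xi/\rho\approx\zeta$ uniformly.

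*Second order.* Let $\chi=pD_t(\tilde w)(x-\frac12G_t\tilde w)$. On each arc, differentiation gives
$$pD_t(\dot w)x=\dot\chi+\sigma_t(\tilde w,\dot w)-pD_t(\tilde w)\big(\dot x-G_t\dot w-\tfrac12\dot G_t\tilde w\big)-p\dot D_t(\tilde w)\big(x-\tfrac12G_t\tilde w\big).$$
The left side equals $\int H_x[p](t,u_\iota,0)x\,d\mu_t$. Expand $p\dot x=\int H[p]\,d\mu_t$ and use (6). Up to a term of $L^1$ norm $O(\rho^{8/3})$,
$$p\dot x=\dot\chi+\int q(t,\iota,\omega,\tilde w,x)\,d\mu_t+\int\Big(h_\iota(t,\omega)-\tfrac12\partial_\omega^2h_\iota(t,0)\omega^2\Big)d\mu_t+\sigma_t(\tilde w,\dot w).\tag{7}$$
We have $\chi_0=0$, and we set $\chi_{T+}=0$. Since $\sigma_{\tau_j}$ vanishes on $\hat E_j$,
$$\chi_{\tau_j-}-\chi_{\tau_j+}=\rho\,pD_{\tau_j}(b_j)\big(\xi_{\tau_j-}+\tfrac12\rho\,G_{\tau_j}b_j\big).$$
So $\dot\chi$ produces the sum over $j$ in $\Omega$. We integrate the other terms of (7) region by region.

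- ▷ Outside the windows, the Goh term vanishes and the third term contributes $O(\delta\rho^2)$, by Lemma 1. The second term gives the time integral in $\Omega$.
- ▷ In a junction window, dropping $\xi$ and freezing the coefficients of $q$ costs $O(\sqrt\delta\rho^2)$. The Goh term vanishes on the large side. On the small side, replacing $\sigma_{\tau_j+s}$ by $s\dot\sigma_{\tau_j\pm}$ costs $O(\delta\rho^2)$, by the argument for (3). With Lemma 1, we obtain $q_j$.
- ▷ In a switch window, the Goh term vanishes since $\dim\hat E_j=1$. As $0\le n\le1$, on either side of $\tau_j$ we have
$$\int|t-\tau_j|\,n_t\,dt\ge\tfrac12\Big(\int n_t\,dt\Big)^2.\tag{8}$$
So $\tilde w$ and $x$ are $O(\rho)$ there, and $q$ reduces to its $\omega^2$ term at a cost $O(\sqrt\delta\rho^2)$. Lemma 1 then gives $\rho^2(\frac12\kappa_j\beta_j^2+R_j[p])$. ∎

## 4 Upper estimate

### 4.1 Realization of variations

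**Lemma 8.** *Let $\nu^a=\sum_la_l\nu^l$ range over the convex hull of finitely many variations with the same junction loops. Fix $\vartheta$. For small $\delta$ and sufficiently small $\rho$, there are clean controls $\mu^a$, weakly-$*$ continuous in $a$, with $\gamma(\mu^a)=O(\rho^2)$. Uniformly in $a$ and in bounded stationary $p$,*
$$Px_T/\rho\approx z[\nu^a,\vartheta],\qquad p(x_T-\theta x')/\rho^2\approx\Omega[p](\nu^a,\vartheta).$$
*Moreover, $\|\nu^a\|^2\le C\gamma(\mu^a)/\rho^2$ up to a term $\approx0$, with $C$ independent of the $\nu^l$.*

*Proof.* Remove the windows and $[T-\delta,T]$, and divide the rest into cells of length at most $\delta$. In a cell $\Gamma$, transfer each $\nu^l_t$ to the left endpoint and average over $t\in\Gamma$. By Lemma 4, some loop has moments within $\delta$ of those of this closed measure.

Split $\Gamma$ into consecutive pieces of lengths $a_l|\Gamma|$. Fill piece $l$ with as many copies as possible of loop $l$ dilated by $\rho$. Complete it with one copy dilated by the smaller factor that makes it fit. This depends continuously on $a$, and the last copy has duration $O_\delta(\rho)$.

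At a junction, use $\varpi^j$ dilated by $\rho^{2/3}$, preceded by a segment of displacement $\rho b_j$ and fixed duration $C\rho$. Just before $T$, use such a segment with displacement $\rho b_J$. Transfer all these paths from their frozen time to the current time, and map $(i,\omega)$ to $u_i(t)+\omega$. Delay each switch by $\rho\beta_j$. Elsewhere, use $\bar\mu$.

For small $\rho$, this control is clean. By (4), $w$ follows the prescribed paths exactly, up to the factor $1-\varepsilon_\delta$. Hence the vectors $b_j$ of the empirical variation are within $O(\delta)$ of those of $\nu^a$. The sum over the cells of the moment errors is $O(\delta)+O_\delta(\rho)$. On the removed set, the integrated moments of both variations are $\approx0$.

In a junction window, $\rho W$ is $1-\varepsilon_\delta$ times the dilated loop, up to an error $O(\rho)$ on an interval of length $O(\rho^{2/3})$ of the large side. By homogeneity, the junction integral of Lemma 7 is $\approx\iint q_j\,d\varpi^j_s\,ds$, and likewise for the norm. Lemmas 3 and 7 give the two expansions. The last assertion follows from (5) and the definition of $d$. ∎

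### 4.2 Restoring the constraints

**Proposition 9.** *Assume (Q) and $\Lambda\neq\emptyset$. Let $\vartheta\in\{0,1\}$, $\nu\in\mathcal C(\vartheta)$, $c\ge0$ and $\Theta\in\mathbb R$. Suppose that $\Omega[\lambda](\nu,\vartheta)<\Theta$ for all $\lambda\in\Lambda$ such that $H[\lambda]\ge cd$ and $\vartheta\ell(\lambda)=\vartheta V_1$. Then, for all small $\rho$, there is a control $\mu$, feasible for $\theta=\vartheta\rho$, with*
$$\phi(y_T[\mu,\theta],\theta)\le\theta V_1+\rho^2\Theta+c\gamma(\mu),\qquad\rho^2\|\nu\|^2\le C_1\gamma(\mu),\qquad\gamma(\mu)=O(\rho^2).$$
*The constant $C_1$ is independent of $\nu$, $c$ and $\Theta$.*

*Proof.* Let $\bar z=z[\nu,\vartheta]-\vartheta V_1\mathbf e\in\mathcal K$, and let $\Pi$ be the orthogonal projection on $Z^\perp$. By Lemma 5(a), we can define $\mathbf a\in Z^\perp$ by $\langle\pi,\mathbf a\rangle=\Omega[\pi P](\nu,\vartheta)-\Theta\pi_0$. Let $\mathcal N$ be the convex cone generated by the vectors $Pg(t,u,0)-c\,d(t,u)\mathbf e$, with $t$ interior to an arc.

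We claim that $0$ is interior, in $Z^\perp$, to the convex set $\mathbf a+\Pi(\mathcal N-\mathcal K-\mathbb R\bar z)$. Otherwise, separation gives a nonzero $\pi=(\pi_0,\lambda)\in Z^\perp$ with
$$\pi_0\ge0,\quad\lambda\in K^\circ,\quad H[\pi P]\ge c\pi_0d,\quad\langle\pi,\bar z\rangle=0,\quad\langle\pi,\mathbf a\rangle\ge0 .$$
By (Q), we may take $\pi_0=1$. Then $\lambda\in\Lambda$ and $0=\langle\pi,\bar z\rangle=\vartheta(\ell(\lambda)-V_1)$. Since $\Omega[\lambda](\nu,\vartheta)\ge\Theta$, this contradicts the hypothesis.

So there is a simplex $\Sigma_2$, a neighborhood of $0$ in $Z^\perp$, with affine maps $\mathbf n:\Sigma_2\to\mathcal N$ and $\mathbf k:\Sigma_2\to\mathcal K+\mathbb R\bar z$ such that
$$\mathbf a+\Pi\big(\mathbf n(r_2)-\mathbf k(r_2)\big)=r_2 .$$
Here $\mathbf n(r_2)$ combines the generators at finitely many points $(t^l,u^l)$, with nonnegative affine weights $\mathbf n_l(r_2)$.

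Next take a small simplex $\Sigma_1$, a neighborhood of $0$ in $Z$. Applying Lemma 5(b) at its vertices gives an affine family $\nu(r_1)$ with $z[\nu(r_1),\vartheta]=z[\nu,\vartheta]+r_1$. Its second-order forms and norms approach those of $\nu$ as $\Sigma_1$ shrinks.

Realize this family by Lemma 8. Then replace the control by $\delta_{u^l}$ on an interval of length $\rho^2\mathbf n_l(r_2)$ at $t^l$. Needles at the same time are placed consecutively. Let $D\le\gamma(\mu)$ be the integral of $d$ over the needles, and set
$$Y(r_1,r_2)=Px_T-(\theta V_1+\rho^2\Theta+cD)\mathbf e-\rho\bar z-\rho^2\mathbf k(r_2).$$
This map is continuous. The part of the control removed by the needles contributes $O(\delta^2\rho^2)$ to $px_T$ for stationary $p$, by Lemma 1. Lemmas 6 and 8 therefore give, uniformly,
$$(I-\Pi)Y/\rho\approx r_1,\qquad\Pi Y/\rho^2\approx r_2+\epsilon(r_1),$$
where $\epsilon(r_1)$ is uniformly small when $\Sigma_1$ is small.

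Choose $\Sigma_1$, then $\delta$, then $\rho$ small enough. The identity minus $\big((I-\Pi)Y/\rho,\ \Pi Y/\rho^2\big)$ then maps $\Sigma_1\times\Sigma_2$ into itself. By Brouwer's theorem, $Y$ has a zero.

For small $\rho$, we have $\rho\bar z+\rho^2\mathbf k(r_2)\in\mathcal K$. So this zero satisfies the final-state constraints and the cost estimate. The needles change $w$ and $\iint d$ by $O(\rho^2)$, and they decrease $\iint d$ by at most $O(\delta^2\rho^2)$. The bounds on $\gamma$ thus follow from Lemma 8. Finally, the trajectory tends uniformly to $\bar y$, so the control is feasible. ∎

Let $V_2$ be the infimum in Theorem 2. Under (SC1), Lemma 5(c) and Proposition 9 with $\vartheta=1$, $c=0$ give
$$\limsup_{\theta\downarrow0}\frac{V(\theta)-\theta V_1}{\theta^2}\le V_2<+\infty.\tag{9}$$

## 5 Lower estimate

### 5.1 Extraction of variations

**Proposition 10.** *Assume (Q). Let $\rho_k\to0$ and $\gamma(\mu_k)+\theta_k^2=O(\rho_k^2)$, and put $\vartheta_k=\theta_k/\rho_k$. There are bounded variations $\nu_k$ and numbers $R_k\ge0$ such that*
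$$Px_T/\rho_k=z[\nu_k,\vartheta_k]+o(1),\qquad\gamma(\mu_k)/\rho_k^2\le C(\|\nu_k\|^2+R_k)+o(1).\tag{10}$$
*Uniformly for $\lambda\in\Lambda$ and $c\in[0,1]$ with $H[\lambda]\ge cd$,*
$$\big(p^\lambda x_T-\theta_k\ell(\lambda)\big)/\rho_k^2\ge\Omega[\lambda](\nu_k,\vartheta_k)+cR_k-o(1).\tag{11}$$

*Proof.* We omit $k$. It suffices to obtain errors $\approx0$, and then to let $\delta=\delta_k$ tend to $0$ slowly enough.

*Large variations.* Let $\mu^B$ be the restriction of $\mu$ to $\{d>\delta^2\}$. Its mass is $O_\delta(\rho^2)$. The control $\mu_t^A=\mu_t-\mu_t^B+\mu_t^B(U)\bar\mu_t$ is clean. Replacing $\mu$ by $\mu^A$ changes $w$ and $x_T$ by $O_\delta(\rho^2)$. By Lemma 6,
$$p^\lambda x_T[\mu,\theta]\ge p^\lambda x_T[\mu^A,\theta]+c\iint d\,d\mu_t^B\,dt-o(\rho^2).$$

We apply Lemma 7 to $\mu^A$. By (5), every interval of length $\delta$ contains a point where $|W|\le C/\sqrt\delta$. This bound also holds at $0$ and $T$. Choose such points as ends of the windows, and use others to divide the rest of $[0,T]$ into cells of length between $\delta$ and $5\delta$. We keep the vectors $b_j$ of the empirical variation, and construct the remaining components of $\nu$.

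*Cells.* Let $\Gamma=[t_1,t_2]$ be a cell and $t'\in\Gamma$. Transfer the empirical measure at $t$ to the time $t'$, and integrate over $t\in\Gamma$. By (4), the left side of (1) for the resulting measure is
$$(1-\varepsilon_\delta)\rho\,\big(\psi(W_{t_2})-\psi(W_{t_1})\big).$$
Add $(1-\varepsilon_\delta)\rho$ times the occupation measure of a segment, at time $t'$, from $W_{t_2}$ to $W_{t_1}$. After normalization, we obtain a measure $\nu_{t'}$ that is closed at $t'$. The added moments are $O_\delta(\rho)$. In the windows, take $\nu_t$ trivial. Lemma 3 then compares this family with the empirical one, with $\varepsilon=O(\delta)+O_\delta(\rho)$.

*Junctions.* On $O_j$, consider the path $\rho W_{\tau_j+s}$, with the law of $(\iota,\omega)$ under $\mu^A_{\tau_j+s}$. Transfer it to the times $\tau_j\pm$. By (3), each term in the integral of $q_j$ is $O(\rho^2)$, so this changes the integral by $O(\delta\rho^2)$.

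Join both ends to $0$ by segments, and extend the path trivially. Fill the jump at $s=0$ by inserting a segment on the large side. This translates that side in time, which is harmless because $q_j$ does not depend on $s$ there. The three segments use only active wells, have duration $O_\delta(\rho)$, and stay within $O(\rho^{2/3})$ of $0$. They contribute $O_\delta(\rho^{7/3})$.

Dilating by $\rho^{-2/3}$ gives a bounded junction loop $\varpi^j$. Its contribution to $\Omega$ is $\approx$ the junction integral of Lemma 7, and
$$\|\varpi^j\|^2\approx\int_{O_j}\Big(|W_t|^2+\rho^{-2}\int d\,d\mu_t^A\Big)dt.$$

*Switches.* Here $\rho\beta_j$ is the difference of the integrals of $n$ on the two sides of $\tau_j$. By (8), the factor of $\kappa_j$ in $R_j[p]$ is nonnegative. The inequality $H[\lambda]\ge cd$ implies $\kappa_j\ge c$ and $\frac12\partial_\omega^2h_i(\tau_j,0)\omega^2\ge c|\omega|^2$ for both wells. Hence
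$$R_j[p^\lambda]\ge c\,r_j,\qquad r_j:=\rho^{-2}\int_{O_j}\!\int d\,d\mu_t^A\,dt-\tfrac12\beta_j^2\ge0.$$

Set $R=\rho^{-2}\iint d\,d\mu_t^B\,dt+\sum r_j$. Lemmas 3 and 7 now give (11) and the first part of (10). For the second part, $\int|W|^2$ and $\rho^{-2}\iint d\,d\mu^A_t\,dt$ are accounted for by $\|\nu\|^2$ on the cells and the junction windows. On a switch window, they equal $O(\delta)$ and $r_j+\frac12\beta_j^2$. ∎

### 5.2 Proof of Theorem 2

Assume (SC). We first show that there is no sequence of controls $\mu_k$, feasible for $\theta_k$, with
$$0<\rho_k^2:=\gamma(\mu_k)\to0,\qquad\theta_k=o(\rho_k),\qquad\phi(y_T[\mu_k,\theta_k],\theta_k)\le\theta_kV_1+o(\rho_k^2).\tag{12}$$
Suppose there is one, and apply Proposition 10. By (10), the distance from $z[\nu_k,0]$ to $\mathcal K$ tends to $0$. For a fixed consistent system of linear equalities and inequalities, the distance to the solution set is bounded by a constant times the violation (Hoffman's lemma, see [6]). So Lemma 5(b) lets us assume that $\nu_k\in\mathcal C(0)$.

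For $\lambda\in S$, feasibility gives $p^\lambda x_T\le\phi$, and $\ell(\lambda)=V_1$. Then (11) with $c=0$ yields $\max_S\Omega[\lambda](\nu_k,0)\le o(1)$. By (SC2), $\|\nu_k\|\to0$. Next, (11) with $\bar\lambda$ and $c=\alpha$ yields $R_k\to0$. This contradicts (10).

*Part (a).* By (9), the problem $(\mathcal P_\theta)$ is feasible for small $\theta$, so it has solutions $\mu^\theta$. Their weak-$*$ limit points solve $(\mathcal P_0)$. By (U), $\gamma(\mu^\theta)\to0$. Since (12) is impossible, (9) implies $\gamma(\mu^\theta)=O(\theta^2)$.

Given $\theta_k\downarrow0$, apply Proposition 10 with $\rho_k=\theta_k$. By (9) and (10), the distance from $z[\nu_k,1]-V_1\mathbf e$ to $\mathcal K$ tends to $0$. As above, we may assume that $\nu_k\in\mathcal C(1)$. Then (11) gives
$$\frac{V(\theta_k)-\theta_kV_1}{\theta_k^2}\ge\max_{\lambda\in S}\Omega[\lambda](\nu_k,1)-o(1)\ge V_2-o(1).$$
The middle term is bounded. Together with (9), this proves that $V_2$ is finite and gives the expansion.

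*Part (b).* The impossibility of (12) with $\theta_k=0$ is quadratic growth.

Conversely, let $\Lambda=\{\bar\lambda\}$, and suppose that growth holds with constant $2c$. Whenever Proposition 9 applies with $\vartheta=0$, its control satisfies $c\gamma(\mu)\le\rho^2\Theta$. Hence $\Theta\ge c\|\nu\|^2/C_1$. If $H[\bar\lambda]\ge cd$ failed, the proposition would apply to the trivial variation with $\Theta=-1$, which is impossible. This proves (SC1). Letting $\Theta$ decrease to $\Omega[\bar\lambda](\nu,0)$ proves (SC2). ∎

## 6 Example

Identify $\mathbb R^2$ with $\mathbb C$ and put $y\wedge u=\operatorname{Im}(\bar yu)$. The control $(u,a)$ ranges over the closed ball of radius $2$ in $\mathbb C\times\mathbb R$. Consider the relaxation of
$$\min\int_0^1\big(|u^3-1|^2+|y|^2+a+a^2\big)dt,$$
$$\dot y=u,\qquad y_0=y_1=0,\qquad\pm\Big(\theta-\int_0^1y\wedge u\,dt\Big)\le\int_0^1a\,dt .$$
For $\theta=0$, the only solution has $y=0$ and $a=0$, with weight $1/3$ on each cube root of unity $u_i$. There is one arc, and we take $e_i=u_i$. The normal form adds $(1-t)|y|^2$ to the cost variable, so
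$$H[\lambda]=|u^3-1|^2+a^2+(1-\lambda_+-\lambda_-)a+\lambda_y\cdot u+2(1-t)\,y\cdot u+(\lambda_--\lambda_+)\,y\wedge u.$$

There is no abnormal Pontryagin multiplier. The normal ones are given by $\lambda_y=0$, $\lambda_\pm\ge0$ and $\lambda_++\lambda_-=1$, and $\ell(\lambda)=\lambda_+-\lambda_-$. The first-order formula of [5], a maximum over all Pontryagin multipliers, would thus give the slope $1$. Goh's condition forces $\lambda_\pm=\frac12$, so $V_1=0$.

Write $(\omega,\omega^a)$ for the deviation of $(u,a)$ from a well. Let $\zeta^y_t=\int_0^t\!\int\omega\,d\nu_s\,ds$ and $Y=\zeta_t^y+W$. The set $\mathcal C(\vartheta)$ is described by
$$\iint\omega^a\,d\nu_t\,dt=0,\qquad b_1=-\zeta_1^y,\qquad\iint Y\wedge u_i\,d\nu_t\,dt=\vartheta .$$
An integration by parts gives
$$\Omega=\iint\big(|Y|^2+9|\omega|^2+|\omega^a|^2\big)\,d\nu_t\,dt .$$
This form is coercive on $\mathcal C(0)$, and (SC1) is clear.

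For $u_i^3=1$, we have the identity
$$|Y|^2=2(Y\wedge u_i)^2+\nabla\big(\tfrac13\operatorname{Re}Y^3\big)\cdot u_i .$$
By (1) and Jensen's inequality, $\Omega\ge2$ on $\mathcal C(1)$. Equality holds for the occupation measure of the centered equilateral triangle of inradius $1$, run counterclockwise with the velocities $u_i$. Theorem 2 gives
$$V(\theta)=2\theta^2+o(\theta^2).$$

If $W$ is independent of $i$, then $\int Y\wedge u_i\,d\nu_t=0$. So no classical Goh direction belongs to $\mathcal C(1)$. Moreover, optimal trajectories satisfy $\|y\|_2^2\le V(\theta)$ and $\|y\|_2\|\dot y\|_2\ge\theta-V(\theta)$. Hence $\liminf_{\theta\downarrow0}\|\dot y\|_2\ge1/\sqrt2$, whereas the reference velocity is zero. The value function has a second-order expansion although the optimal controls do not converge to $\bar\mu$ in the $L^1$ transport distance.

## References

[1] A.A. Agrachev & M. Motta. Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434, 2026.

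[2] A.A. Agrachev & Yu.L. Sachkov. *Control theory from the geometric viewpoint.* Springer, 2004.

[3] M.S. Aronna, J.F. Bonnans, A.V. Dmitruk & P.A. Lotito. Quadratic order conditions for bang-singular extremals. *Numerical Algebra, Control and Optimization*, 2012.

[4] J.F. Bonnans & N. Osmolovskiĭ. Second-order analysis of optimal control problems with control and initial-final state constraints. *Journal of Convex Analysis*, 2010.

[5] J.F. Bonnans, L. Pfeiffer & O.S. Serea. Sensitivity analysis for relaxed optimal control problems with final-state constraints. Inria Research Report 7977, 2012; *Nonlinear Analysis*, 2013.

[6] J.F. Bonnans & A. Shapiro. *Perturbation analysis of optimization problems.* Springer, 2000.

[7] A.V. Dmitruk. Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control, I and II. *Mathematics of the USSR-Izvestiya*, 1987 and 1988.

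[8] U. Felgenhauer. Structural stability investigation of bang-singular-bang optimal controls. *Journal of Optimization Theory and Applications*, 2012.

[9] V. Gaitsgory. On a representation of the limit occupational measures set of a control system with applications to singularly perturbed control systems. *SIAM Journal on Control and Optimization*, 2004.

[10] B.S. Goh. Necessary conditions for singular extremals involving multiple control variables. *SIAM Journal on Control*, 1966.

[11] J. Kurzweil & J. Jarník. Limit processes in ordinary differential equations. *Zeitschrift für angewandte Mathematik und Physik*, 1987.

[12] R. Mañé. Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity*, 1996.

[13] L. Poggiolini & G. Stefani. Structural stability for bang-singular-bang extremals in the minimum time problem. arXiv:1305.2773, 2013.

[14] R. Vinter. Convex duality and nonlinear optimal control. *SIAM Journal on Control and Optimization*, 1993.
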